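# Every Subspace Matters: Sharp Distortion Bounds for Sparse Random Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skorski showed that a Rényi-entropy condition on a vector is sufficient for a sparse random embedding to preserve its length. We determine, up to absolute constants, the moments of the distortion on *each individual subspace*. At moment order $d\ge\log(\text{dimension})$, the characterization covers every sparsity once the matrix has $d\log^5d$ rows. We also give an explicit upper bound for all parameters, which is sharp on every subspace at sparsity at least $d/2$. Skorski's theorem is a one-dimensional case of a corollary.

The proof rests on three facts that do not involve embeddings:

(a) a Cauchy–Schwarz inequality with leave-one-out weights;

(b) a moment bound, without logarithmic loss, for sums of independent rank-one matrices;

(c) a refinement of (b) when one factor is deterministic.

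**Keywords and phrases** Sparse Projections, Subspace Embeddings, Rényi Entropy, Matrix Concentration

## 1 Introduction

The Johnson–Lindenstrauss lemma [13] provides a random $m\times n$ matrix $A$, with $m=\Theta(\epsilon^{-2}\log(1/\delta))$, such that each unit vector $x$ satisfies
$$\big||Ax|^2-1\big|\le\epsilon\quad\text{with probability at least }1-\delta. \tag{1}$$
Kane and Nelson [14] achieved this with $s=O(\epsilon^{-1}\log(1/\delta))$ non-zero entries per column. Fewer entries suffice when $x$ is spread out. Freksen, Kamma and Larsen [9] and Jagadeesan [12] found the tradeoff in terms of $\max_i|x_i|$. Skorski [20] replaced this maximum by an entropy-like dispersion $v_d(x)$, where $d=\log(1/\delta)$. He proved (1) for $m=\Theta(d\epsilon^{-2})$ under the condition
$$v_d(x)\le c\sqrt{s\epsilon}\,\min\big(\log(m\epsilon/d)/d,\ d^{-1/2}\big). \tag{2}$$

In linear algebra one needs (1) simultaneously on a $k$-dimensional subspace $V$. The relevant quantity is then
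$$\Delta(V)=\sup_{x\in V,\ |x|=1}\big||Ax|^2-1\big|.$$
Nelson and Nguyen [18] conjectured that $m=O((k+\log(1/\delta))\epsilon^{-2})$ and $s=O(\log(k/\delta)/\epsilon)$ suffice for every $V$. After a series of advances, including [7], Heidary [10] proved this for the block construction. Bounds that improve when the leverage scores of $V$ are small appear in [4, 6, 22]. This paper addresses a finer question:

**How large is the distortion on the particular subspace being embedded?**

The earlier results leave two gaps.

1. **Sufficient conditions.** They bound the distortion through a summary of the data, and are at best tight for the worst input with that summary. Subspaces with identical leverage scores can have very different distortions (Remark 6).
2. **The cost of uniformity.** Applying a one-vector theorem on a net of $V$, as in [6], replaces $d$ in (2) by $k+d$. The chaining argument of [4] avoids this, but loses logarithmic factors in both $m$ and $s$.

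## 2 Our Contribution

### 2.1 Performance on a Given Subspace

We study the same matrix as [20].

> **Algorithm 1 (matrix sampler).** Fix $1\le s\le m$. Independently for each $i\le n$, form $\pi_i\in\{0,\pm1\}^m$ by placing independent random signs on a uniformly chosen set of $s$ positions. Return $A=s^{-1/2}(\pi_1,\dots,\pi_n)$.

We write $|\cdot|$ for the Euclidean or operator norm, $\|X\|_d=(\mathbb E|X|^d)^{1/d}$ and $p=s/m$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

Let $u_1,\dots,u_n\in\mathbb R^k$ be the rows of a matrix whose columns form an orthonormal basis of $V$. The *leverage scores* are $\ell_i=|u_i|^2$, numbered so that $\ell_1$ is the largest. In all statements about $V$, the number $d$ is an even integer with $d\ge\max(4,\log k)$.

Let $Y,Z$ be independent copies of the $m\times k$ matrix $\sum_{i\ge2}\pi_iu_i^T$, with rows $y_r,z_r$. Let $\pi$ be one more independent column. Define a one-direction term, a one-row term and a one-column term:
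$$\mathcal W=\sup_{|x|=1}\|Z^TYx\|_d,\qquad \mathcal R=m^{1/d}\|y_1\|_d^2,\qquad \mathcal C=\Big(\sum_{i\ge1}\ell_i^{d/2}\Big)^{1/d}\|Z^T\pi\|_d .$$

**Theorem 1.** *Assume that*
$$m\ge s\log^5d\quad\text{or}\quad s\ge d/2\quad\text{or}\quad k\le d. \tag{3}$$
*Then every subspace $V$ satisfies*
$$\|\Delta(V)\|_d\ \asymp\ \epsilon_d(V):=\frac{\mathcal W+\mathcal R+\mathcal C}{s}.$$
*In particular $\mathbb P(\Delta(V)>C\epsilon_d(V))\le e^{-d}$. If $d\ge\log(m/s)$, then also $\mathbb P(\Delta(V)\ge c\,\epsilon_d(V))\ge e^{-Cd}$. Both lower bounds hold without (3).*

Condition (3) holds for all $s$, including $s=1$, when $m\ge d\log^5d$. The next result expresses $\mathcal W$ through moments of a single row. Put $\sigma_q=\sup_{|x|=1}\|\langle y_1,x\rangle\|_q$, $\rho_q=\|y_1\|_q$ and
$$\mathcal E=\max_{q=2,4,\dots,d}\Big(\frac md\Big)^{1/q}\sigma_q\Big(\frac dq\,\sigma_q+\sqrt{\frac dq}\,\rho_q\Big).$$

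**Theorem 2.** *For all $m,s$ and $V$,*
$$s\|\Delta(V)\|_d\lesssim\mathcal E+\mathcal R+\mathcal C .$$
*If $s\ge d/2$, the reverse inequality holds as well. The term $\mathcal C$ can be dropped from the upper bound if $\mathcal E$ and $\mathcal R$ are computed with the coordinate $i=1$ included in $y_1$.*

For the comparison with (2), define $v_d(V)=\big(\frac1k\sum_i\ell_i^{d/2}\big)^{1/(d-2)}$.

**Corollary 3.** *There are absolute constants $C,c>0$ with the following property. Let $0<\epsilon\le1$, $m\ge C(k+d)\epsilon^{-2}$, and*
$$\bar v=c\sqrt{s\epsilon/d},\qquad v=c\sqrt{s\epsilon}\,\min\big(\log(m\epsilon/d)/d,\ d^{-1/2}\big).$$
*Suppose that $v_d(V)\le\bar v$. Suppose also that each unit $x\in V$ is a sum $x'+x''$ of disjointly supported vectors with $|x'|\le\bar v$ and $\sum_i|x_i''|^d\le kv^{d-2}$. Then $\Delta(V)\le\epsilon$ with probability at least $1-e^{-d}$. Both assumptions hold if $v_d(V)\le v$.*

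**Remark 4 (Intuition).** In $\mathcal W$ the supremum stands outside the expectation. Theorem 1 therefore says that a subspace is as hard as one fixed direction, one row or one column. Uniformity over $V$ costs only the requirement $d\ge\log k$.

**Remark 5 (Comparison with earlier bounds).** Taking $k=1$ and $x'=0$ in Corollary 3 gives the theorem of [20] (see Appendix A). The same threshold thus embeds entire subspaces of dimension up to $e^d$. It also tolerates spikes of total length $\bar v$, which may be far larger than $v$. Taking $x'=x$ and $s\ge d/(c^2\epsilon)$ gives the Nelson–Nguyen parameters for Algorithm 1.

**Remark 6 (Leverage scores do not suffice).** Fix $\epsilon$, let $k$ be a large power of $4$, and take $s=1$, $d=\sqrt k$ and $m=\lceil2Ck/\epsilon^2\rceil$. Put $K=\lceil2/\bar v^2\rceil\asymp d/\epsilon$.

Let the $u_i$ be $K$ mutually unbiased bases of $\mathbb R^k$ [5], scaled by $K^{-1/2}$. The Gram matrix of any $d$ of them has norm at most $2/K$. Hence the $d$ largest coordinates of a unit $x\in V$ have length at most $\bar v$, and every other coordinate is at most $\bar v/\sqrt d\le v$. By Corollary 3 the distortion is at most $\epsilon$ with probability $1-e^{-d}$.

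Taking $K$ copies of a single basis gives the same leverage scores. Now, with probability at least $e^{-d}$, a given row contains $\lfloor d/\log(2m)\rfloor$ prescribed copies of one vector, all with positive sign. So $\|\Delta(V)\|_d\gtrsim\mathcal R\gtrsim\epsilon d/\log^2m$.

**Remark 7 (Relation to Rényi entropy).** With $H_a$ the Rényi entropy of order $a$, we have $v_d(V)^2=k\exp(-H_{d/2}(\ell/k))$. Appendix B.7 bounds $\sigma_q$ through the entropies of the distributions $(x_i^2)$, $x\in V$. The bound on $\rho_q$ also uses the entropies of $\ell/k$. These two families coincide when $k=1$.

### 2.2 Techniques of Independent Interest

#### 2.2.1 Leave-One-Out Weights

Cauchy–Schwarz loses a factor $t$ on a sum of $t$ vectors. The next lemma replaces this loss by a matrix of trace $t$ that is stable under deleting a vector.

**Lemma 8.** *To every finite family $S$ of lines through the origin in $\mathbb R^k$ one can assign a matrix $Q_S\succeq0$ with $\operatorname{tr}Q_S=\#S$ such that:*

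*(a) if $v_r$ lies on the $r$-th line, then $|\sum_rv_r|^2\le\sum_rv_r^T(I+Q_S)v_r$;*

*(b) $\frac13(I+Q_S)\preceq I+Q_{S-r}\preceq3(I+Q_S)$ for every $r\in S$.*

The construction uses a logarithmic barrier. It is related to Lewis weights and to the barrier method of Batson, Spielman and Srivastava [3].

#### 2.2.2 Sums of Rank-One Matrices

**Lemma 9.** *Let $d\ge4$ be even. Let $X=\sum_iX_i$ be a finite sum of independent, symmetrically distributed, finitely valued $k\times k'$ matrices of rank at most one. Then $\|X\|_d\lesssim k^{1/d}\lambda$ in each of the following cases.*

*(a) We have $\sum_i\|X_i\|_d^d\le\lambda^d$ and, for all unit $x,x'$ and $q=2,4,\dots,d$,*
$$\sum_i\mathbb E\Big[\big(\tfrac dq\big)^q|x^TX_ix'|^q+\big(\tfrac dq\big)^{q/2}\big(|X_ix'|^q+|X_i^Tx|^q\big)\Big]\le d\lambda^q. \tag{4}$$

*(b) We have $X_i=u_i\zeta_i^T$, with arbitrary fixed $u_i$ and IID symmetric $\zeta_i$, and*
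$$\lambda=\sup_{|x|=1}\|X^Tx\|_d+\sup_{|x'|=1}\|Xx'\|_d+\Big(\sum_i\|X_i\|_d^d\Big)^{1/d}+\sqrt{d\kappa}\sup_{|x'|=1}\|\langle\zeta_1,x'\rangle\|_4,$$
*where $\kappa=\max_{\#J\le d}|\sum_{i\in J}u_iu_i^T|$.*

Part (a) is a matrix counterpart of Latała's inequality [15], on which [12, 20] rely. Related bounds are known for matrices with independent entries [2, 16], and for sample covariance matrices under moment assumptions [21].

The proof separates multiplication by $X$ into terms that create, retain or remove a random variable. This is the Fock-space method, used for sparse embeddings by Heidary [10]; see also [1]. We add Lemma 8 and a system of weights. Together they reduce the problem to $d$ adaptively drawn matrices, where nets are affordable.

### 2.3 Proof Outline

Decoupling reduces the error to $Y^TZ=\sum_ry_rz_r^T$. Passing to independent rows and applying Lemma 9(a) gives Theorem 2.

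That passage forgets that a column has only $s$ entries, which matters when $s<d/2$. In this case we apply Lemma 9(b) to the columns, twice. The first application replaces $Y$ by the diagonal matrix of its row lengths. The second does the same to $Z$ and leaves the term $\mathcal R$. The lower bounds use sign symmetry and exchangeability of the rows.

### 2.4 Organization

Section 3 collects auxiliary facts, Section 4 proves Lemmas 8 and 9, and Section 5 states what remains open. Appendix A concerns the definition of dispersion in [20]. Appendix B derives the results of Section 2.1.

## 3 Preliminaries

### 3.1 Basic Notation and Facts

For a matrix $B$, let $D_B$ be the diagonal matrix of its row lengths. We use three standard facts.

* **Symmetry.** Suppose the joint law of $(v_i)$ is invariant under individual sign changes. Multiplying the $v_i$ by constants in $[-1,1]$ does not increase $\|\sum v_i\|_d$. In Euclidean space, $\|(\sum|v_i|^2)^{1/2}\|_d\le\|\sum v_i\|_d$.
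* **Nets.** The unit ball and sphere of a $t$-dimensional normed space have $\theta$-nets with at most $(1+2/\theta)^t$ points.
* **Clarkson–McCarthy inequality** [17]. For symmetric matrices $M_i$, independent signs $\varepsilon_i$ and even $d$, we have $\mathbb E\operatorname{tr}(\sum\varepsilon_iM_i)^d\ge\sum\operatorname{tr}M_i^d$.

### 3.2 Scalar Moments

Part (a) below follows Latała's argument [15].

**Proposition 10.** *Let $\xi_i$ be independent bounded variables, all symmetric or all non-negative, and let $l,t$ be positive integers.*

*(a) $\big(\mathbb E(\sum\xi_i)^l\big)^{1/l}\le2e^2\max_{a=1,\dots,l}\frac la\big(\frac1l\sum_i\mathbb E\xi_i^a\big)^{1/a}$.*

*(b) If the $\xi_i$ are IID and $\alpha_1\ge\alpha_2\ge\dots\ge0$, then $(t/e)^l\sum_{i>t}\alpha_i^l\,\mathbb E\xi_i^l\le t\|\sum\alpha_i\xi_i\|_{tl}^l$.*

*Proof.* (a) Scale so that the maximum is $1/(2e)$. Comparing coefficients and using $\binom la\le(el/a)^a$ gives
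$$\mathbb E\Big(\sum\xi_i\Big)^l\le\prod_i\mathbb E(1+\xi_i)^l\le\exp\Big(\sum_{a=1}^l\binom la\sum_i\mathbb E\xi_i^a\Big)\le e^l.$$

(b) In the $tl$-th moment keep only the terms with $t$ distinct indices, each of exponent $l$. They sum to at least $\frac{(tl)!}{l!^t\,t!}\big(\sum_{i>t}\alpha_i^l\mathbb E\xi_i^l\big)^t$. Finally, $(tl)!/l!^t\ge(t/e)^{tl}$. ∎

### 3.3 Comparing Column Distributions

A *partial column* has $s'$ random signs at uniformly chosen positions of a set $R\subseteq[m]$, where $0\le s'\le2p\,\#R$. The coupling below is a variant of the one in [10].

**Proposition 11.** *Let $\tilde\pi_i$ be independent partial columns, and let $L_i$ be linear maps into a normed space. Let $\xi_i$ be independent copies either of $\pi$, or of a vector with IID entries equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. Then $\|\sum L_i\tilde\pi_i\|_d\le48\|\sum L_i\xi_i\|_d$.*

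*Proof.* Consider one column with $s'\ge1$. Let $\eta$ count the non-zero entries of $\xi$ in $R$. Its mean $\mu$ is at least $s'/2$, and $\mathbb E\eta^2\le\mu+\mu^2\le3\mu^2$. The Paley–Zygmund inequality gives $\theta:=\mathbb E\min(\eta,s')/s'\ge1/48$.

Order and sign $R$ at random, independently of $\eta$. Use the first $s'$ positions for $\tilde\pi$ and the first $\eta$ positions for $\xi$. Complete $\xi$ outside $R$ with fresh randomness. Then $\mathbb E[\xi\mid\tilde\pi]=\theta\tilde\pi$. Jensen's inequality and symmetry finish the proof. ∎

## 4 Proofs

### 4.1 Leave-One-Out Weights

*Proof of Lemma 8.* Let $b_r$ be unit vectors spanning the lines. Minimize
$$-\sum_r\log c_r-\log\det K\qquad\text{over }c_r>0\text{ with }K=I-\sum_rc_rb_rb_r^T\succ0.$$
The objective is strictly convex and blows up at the boundary of its bounded domain. Its minimizer satisfies $b_r^TK^{-1}b_r=1/c_r$. Put $Q_S=K^{-1}-I$, so that $\operatorname{tr}Q_S=\operatorname{tr}K^{-1}(I-K)=\#S$. For unit $x$,
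$$\Big\langle\sum a_rb_r,x\Big\rangle^2\le\sum\frac{a_r^2}{c_r}\cdot\sum c_r\langle b_r,x\rangle^2\le\sum a_r^2\,b_r^TK^{-1}b_r,$$
which is (a).

Let $c',K'$ be the optimizer for $S-r$. The optimality conditions give
$$\operatorname{tr}\big[(K^{-1}-K'^{-1})(K'-K)\big]=1-c_rb_r^TK'^{-1}b_r+\sum_{l\ne r}(c_l-c_l')\Big(\frac1{c_l}-\frac1{c_l'}\Big)\le1.$$
The left side equals $\sum(\mu+\mu^{-1}-2)$, summed over the eigenvalues $\mu>0$ of $K^{-1}K'$. Each eigenvalue therefore lies in $[1/3,3]$, which is (b). ∎

### 4.2 Sums of Rank-One Matrices

*Proof of Lemma 9.* For $|x|,|x'|\le1$ define
$$\tau_{x,x'}(B)=d\,(x^TBx')^2+|Bx'|^2+|B^Tx|^2 .$$

**Step 1: a common normalization.** In case (a) put $H(x)=\emptyset$. In case (b) let $H(x)$ contain the indices of the $d/2$ largest values of $|\langle u_i,x\rangle|$ and of the $d/2$ largest values of $|u_i|$.

In case (b), apply Proposition 10(b) with $t=\lfloor d/q\rfloor$. Use $l=q$ for $\sum x^TX_ix'$, and $l=q/2$ for $\sum|X_ix'|^2$ and $\sum|X_i^Tx|^2$. This gives (4), with $O(\lambda)$ in place of $\lambda$, for the sum over $i\notin H(x)$.

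Still in case (b), let $J$ index the $t=\lfloor d/4\rfloor\ge d/6$ largest values of $\langle u_i,x\rangle^2$, adding zero vectors $u_i$ if necessary. Let $\alpha$ be the sum of these values. Averaging over permutations of $J$ and using the AM–GM inequality,
$$\lambda^2\ge\Big\|\sum_{i\in J}\langle u_i,x\rangle^2|\zeta_i|^2\Big\|_{2t}\ge\alpha\Big\|\prod_{i\in J}|\zeta_i|^{2/t}\Big\|_{2t}=\alpha\|\zeta_1\|_4^2 .$$
Since $\#H(x)\le d$, it follows that
$$\sum_{i\in H(x)}\|\tau_{x,x'}(X_i)\|_2\le2d\kappa\|\langle\zeta_1,x'\rangle\|_4^2+6\alpha\|\zeta_1\|_4^2\le8\lambda^2 .$$

After dividing by a constant multiple of $\lambda$, we may assume the following.

* Inequality (4) holds with $\lambda=1$ for the sum over $i\notin H(x)$.
* $\sum_{i\in H(x)}\|\tau_{x,x'}(X_i)\|_2\le1$ and $\sum_i\|X_i\|_d^d\le1$.
* In case (b), $\|X^Tx\|_d\le1$.

The variables $B_i=|X_i|\mathbf 1_{|X_i|>2}$ satisfy $\mathbb E(\sum B_i/2)^d\le\prod(1+\mathbb E|X_i|^d)\le e$. We may therefore replace $X_i$ by $X_i\mathbf 1_{|X_i|\le2}$.

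**Step 2: a weighted recursion.** An *atom* $\omega$ is an index $i$ together with an outcome of $X_i$ (of $\zeta_i$ in case (b)). Write $\nu(\omega)$ for its probability and $X_\omega$ for its truncated matrix. A *configuration* is a set $S$ of atoms with distinct indices. Put $\nu(S)=\prod_{\omega\in S}\nu(\omega)$ and $X_S=\sum_{\omega\in S}X_\omega$. For any set $S$ of atoms, let $\Phi(S)$ be the maximum of $|X_T|$ over configurations $T\subseteq S$.

The cases $q=2,4$ of (4) give, for $\tau=\tau_{x,x'}$,
$$\sum_{i\notin H(x)}\mathbb E\tau(X_i)\le4,\qquad\sum_{i\notin H(x)}\mathbb E\tau(X_i)^2\le\frac{768}d. \tag{5}$$
In particular $\sum_i\mathbb E\tau(X_i)\le5$. Define weights on sets of atoms by $w_d=1$ and
$$w_j(S)=(1+\Phi(S)^2)\,w_{j+1}(S)+\max_{|x|,|x'|\le1}\sum_\omega\nu(\omega)\,\tau_{x,x'}(X_\omega)\,w_{j+1}(S\cup\{\omega\}).$$
They increase with $S$ and decrease with $j$. We claim that
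$$\mathbb E|X|^d\le k\,10^d\sqrt{w_0(\emptyset)}. \tag{6}$$

Let $F_0$ be a coordinate vector of $\mathbb R^k$, and obtain $F_1,\dots,F_d$ by multiplying alternately by $X^T$ and $X$. Let $E_i$ integrate out the $i$-th variable. We represent $F_j$ as $\sum_J\prod_{i\in J}(1-E_i)f_{j,J}$, where $\#J\le j$ and $f_{j,J}$ depends only on the variables in $J$. Thus $f_j$ is a function on configurations, and $\mathbb EF_d=f_d(\emptyset)$.

Since $E_iX_i=0$, every function $g$ satisfies
$$X_i(1-E_i)g=(1-E_i)(X_ig)+E_i(X_ig)-(1-E_i)(X_iE_ig).$$
Multiplication by $X$ is therefore represented by
$$f_{j+1}(S)=X_Sf_j(S)+\sum_{\omega\in S}X_\omega f_j(S-\omega)+{\sum_\omega}'\nu(\omega)X_\omega f_j(S+\omega)-\sum_{\omega\in S}X_\omega(E_{i(\omega)}f_j)(S). \tag{7}$$
Here $i(\omega)$ is the index of $\omega$, and the primed sum runs over atoms whose index does not occur in $S$. Multiplication by $X^T$ is treated in the same way.

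Put $\|f\|_{(j)}^2=\sum_S\nu(S)w_j(S)|f(S)|^2$. We bound the $(j+1)$-norm of each term of (7). Let $Q_S$ be given by Lemma 8 for the ranges of the non-zero $X_\omega$, $\omega\in S$. If $Q\succeq0$, $\operatorname{tr}Q\le d$ and $|x'|=1$, the spectral decomposition of $Q$ shows that
$$B\mapsto(Bx')^T(I+Q)Bx'\ \text{ is at most an average, over unit $x$, of the functions }\tau_{x,x'}. \tag{8}$$

*First term.* It has norm at most $\|f_j\|_{(j)}$, because $|X_S|\le\Phi(S)$.

*Second term.* By Lemma 8, its squared norm is at most
$$3\sum_S\nu(S)\sum_\omega\nu(\omega)\,(X_\omega f_j(S))^T(I+Q_S)X_\omega f_j(S)\,w_{j+1}(S\cup\{\omega\}). \tag{9}$$
By (8), this is at most $3\|f_j\|_{(j)}^2$.

*Third term.* Write $w=w_{j+1}$. The weighted inner product of this term with a function $g$ equals
$$\sum_S\nu(S)\Big\langle\sum_{\omega\in S}w(S-\omega)X_\omega^Tg(S-\omega),\ f_j(S)\Big\rangle .$$
Apply Cauchy–Schwarz, then Lemma 8 and (8) for the transposed matrices. Since $w(S-\omega)^2/w(S)\le w(S-\omega)$ and $\sum_i\mathbb E\tau(X_i)\le5$, the result is at most $\sqrt{15}\,\|g\|_{(j+1)}\|f_j\|_{(j)}$.

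*Fourth term.* Use Lemma 8 with the matrices $Q_{S-\omega}$, and take $E_{i(\omega)}$ outside by Jensen's inequality. Then exchange the names of $\omega$ and the resampled atom. Lemma 8(b) and monotonicity of $w_{j+1}$ bound the squared norm by three times (9), hence by $9\|f_j\|_{(j)}^2$.

Altogether $\|f_{j+1}\|_{(j+1)}\le10\|f_j\|_{(j)}$. Summing $\langle F_0,\mathbb EF_d\rangle$ over the coordinate vectors bounds $\mathbb E\operatorname{tr}(XX^T)^{d/2}$ and proves (6).

**Step 3: an adaptive process.** Given $x,x'$, put $\tau=\tau_{x,x'}$ and
$$h(\omega)=\begin{cases}\|\tau(X_i)\|_2&\text{if }i=i(\omega)\in H(x),\\ \min(\tau(X_\omega),1/d)&\text{otherwise.}\end{cases}$$
By (5), $\sum\nu h\le5$ and $\sum\nu\tau^2/h\le773$, with the convention $0/0=0$.

Consider a process of $d$ steps. Each step chooses $x,x'$ as a function of the past. It then draws $\omega$ with probability $\nu(\omega)h(\omega)/10$, and otherwise draws nothing. Let $S_d$ be the set of atoms drawn.

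Choose $x,x'$ to be the maximizers in the definition of the weights. Unrolling that definition gives
$$w_0(\emptyset)\le\mathbb E\Big[(1+\Phi(S_d)^2)^d\prod_jL_j\Big],$$
where $L_j=10\tau/h$ if step $j$ draws an atom, and $L_j=2$ otherwise. The conditional second moments of the $L_j$ are bounded by an absolute constant. By Cauchy–Schwarz and (6), it remains to prove
$$\mathbb E(1+\Phi(S_d)^2)^{2d}\le C^d. \tag{10}$$

Step 4 shows that $\|\Phi(S_d)\|_{d/2}\lesssim1$ for *every* adaptive choice of $x,x'$. Hence $\mathbb P(\Phi(S_d)>C_1)\le e^{-d}$ for an absolute $C_1$. The function $\Phi$ is monotone, subadditive, and at most $2$ on single atoms. Following Hoffmann-Jørgensen [11], restart whenever the atoms drawn since the last restart have $\Phi>C_1$. This gives $\mathbb P(\Phi(S_d)>l(C_1+2))\le e^{-ld}$ for all integers $l\ge1$, which implies (10).

**Step 4: nets in Gram–Schmidt coordinates.** Let $B_j$ be the matrix drawn at step $j$, or zero. Apply Gram–Schmidt to the ranges of $B_1,\dots,B_d$ to obtain $e_1,\dots,e_d$, with $e_j=0$ when no new direction appears. Obtain $e_j'$ likewise from the transposes. For $a,b$ in a fixed $1/4$-net of the unit sphere of $\mathbb R^d$, put
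$$x=\sum_la_le_l,\quad x'=\sum_lb_le_l',\quad x_j=\sum_{l<j}a_le_l,\quad x_j'=\sum_{l<j}b_le_l'.$$
The vectors $x_j,x_j'$ are known before step $j$. There are at most $81^d$ pairs $(a,b)$, and $\Phi(S_d)\le2\max_{a,b}\max_T|x^TX_Tx'|$. So it suffices to show $\|\max_T|x^TX_Tx'|\|_{d/2}\lesssim1$ for one pair.

Call step $j$ *exceptional* if the index drawn lies in $H(x_j)$ or in the set $H(\cdot)$ that defined $h$ at that step. Call it *ordinary* otherwise.

*Ordinary steps.* We have $x^TB_jx'=(x_j+a_je_j)^TB_j(x_j'+b_je_j')$, and therefore
$$|x^TB_jx'|\le\psi_j+2a_j^2+2b_j^2,\qquad\psi_j:=|x_j^TB_jx_j'|+|B_jx_j'|^2+|B_j^Tx_j|^2 .$$
Redefine $\psi_j=0$ at exceptional steps. An ordinary atom has conditional probability at most $\nu(\omega)/d$, and its index lies outside $H(x_j)$. So (4) with $q=2l$ gives
$$\mathbb E[(d\psi_j/l)^l\mid\text{past}]\le6^l\qquad(1\le l\le d/2).$$
The binomial theorem yields $\mathbb E[(1+\psi_j/(6e))^{d/2}\mid\text{past}]\le2$. Multiplying over $j$ gives $\|\sum\psi_j\|_{d/2}\le24e$.

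*Exceptional steps.* These occur only in case (b). Let $\tilde\zeta_j$ be the outcome drawn at an exceptional step, and zero at any other step. Each non-zero value $\zeta$ has conditional probability at most $\frac1{10}(1+\#H(x_j)/d)\,P(\zeta)\le P(\zeta)$, where $P$ is the law of $\zeta_1$. The law of $(\tilde\zeta_j)$ is thus dominated by $(\delta_0+P)^{\otimes d}$.

We may assume $\zeta_1\not\equiv0$, so that $N(\alpha)=\|\sum_{j\le d}\alpha_j\zeta_j\|_d$ is a norm on $\mathbb R^d$. The domination gives $\|\sum\alpha_j\tilde\zeta_j\|_d\le2N(\alpha)$. A $1/2$-net then gives
$$\|\Gamma\|_d\le20,\qquad\Gamma:=\sup_{N(\alpha)\le1}\Big|\sum\alpha_j\tilde\zeta_j\Big| .$$
A configuration $T$ uses each index at most once. Its coefficients $\langle u_i,x\rangle$, with any of them replaced by zero, have $N$-norm at most $1$ by Step 1. So the exceptional steps contribute at most $\Gamma$ to $|x^TX_Tx'|$.

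We conclude that $\max_T|x^TX_Tx'|\le\sum\psi_j+4+\Gamma$, as required. ∎

## 5 Conclusion

Under (3), the distortion of a sparse random embedding on any subspace is determined by one direction, one row and one column. Two questions are not settled here.

* Does the upper bound of Theorem 1 hold in the window $m/\log^5d<s<d/2$, $k>d$? There we prove the lower bound of Theorem 1 and the upper bound of Theorem 2, which need not match.
* Is there an equally short closed form for $\mathcal W$ when $s<d/2$?

## A A Remark on Prior Work

We read the dispersion of [20] as it is used in Section 4.2 of that paper. For a unit vector it is the power mean of order $d-2$ of the $|x_i|$, with weights proportional to $x_i^2$, maximized over deletions of fewer than $d/2$ coordinates. Deleting nothing gives our $v_d(\operatorname{span}x)$. Thus $v_d(\operatorname{span}x)\le v_d(x)$, and (2) implies the hypothesis of Corollary 3. As in [20], we take $d$ even.

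## B Deriving the Main Theorems

Put
$$G=\sum_{i\ne j}\langle\pi_i,\pi_j\rangle u_iu_j^T,\qquad M=Y^TZ+Z^TY,\qquad\mathcal C_1=\sqrt{\ell_1}\,\|Z^T\pi\|_d\le\mathcal C.$$
Then $|G|=s\Delta(V)$. Let $\Lambda=\|G\|_d$, and let $G'$ be the part of $G$ with $i,j\ge2$. Jensen's inequality gives $\|G'\|_d\le\Lambda$.

### B.1 Decoupling

The following combines standard decoupling [8] with Rietz's Gaussian sign identity [19].

**Lemma 12.** *We have $\Lambda\le2\mathcal C_1+2\|M\|_d$ and $\mathcal C_1+\|M\|_d\lesssim\Lambda$.*

*Proof.* We have $G-G'=u_1\zeta^T+\zeta u_1^T$, with $\zeta$ distributed as $Z^T\pi$. For any vectors,
$$|u||\zeta|\le|u\zeta^T+\zeta u^T|\le2|u||\zeta|. \tag{11}$$
Hence $\mathcal C_1\le\|G-G'\|_d\le2\min(\mathcal C_1,\Lambda)$. For a uniformly random $J\subseteq\{2,\dots,n\}$,
$$G'=2\,\mathbb E_J\sum_{i\in J,\ j\notin J,\ j\ge2}\langle\pi_i,\pi_j\rangle(u_iu_j^T+u_ju_i^T).$$
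Each inner sum is distributed as a conditional expectation of $M$. This proves the first bound.

Let $\pi_i'$ be the columns defining $Z$. The terms of $M$ with $i\ne j$ sum to $\frac12\big(G'(\pi+\pi')-G'(\pi-\pi')\big)$. Choosing $\pi_i$ or $\pm\pi_i'$ by independent fair coins and averaging shows that $\|G'(\pi\pm\pi')\|_d\le4\Lambda$.

The remaining terms are $2\sum_{j\ge2}\gamma_ju_ju_j^T$, where $(\gamma_j)$ has the law of $(\langle\pi_1,\pi_j\rangle)_{j\ge2}$. For a standard Gaussian vector $g$, this sum is an absolute multiple of $\mathbb E_g[f(g)g^T]$, where
$$f(g)=\sum_{j\ge2}\gamma_j|u_j|\operatorname{sgn}\langle u_j,g\rangle\,u_j.$$
Cauchy–Schwarz gives $|\mathbb E_g[f(g)g^T]|\le(\mathbb E_g|f(g)|^2)^{1/2}$. By symmetry, $\|f(g)\|_d\le\mathcal C_1$ for each fixed $g$. ∎

### B.2 One Direction at a Time

For a fixed matrix or vector $B$ with $m$ rows, put $W(B)=\sup_{|x|=1}\|B^TYx\|_d$.

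**Lemma 13.**

*(a) If $B$ is random and independent of $Y$, then $\|W(B)\|_d\le2\sup_{|x|=1}\|B^TYx\|_d$.*

*(b) For fixed $a\in\mathbb R^m$, we have $\|Y^Ta\|_d\lesssim\|D_Ya\|_d+W(a)$.*

*(c) For fixed $a\in\mathbb R^m$ and fixed unit vectors $b_r$, we have $\|(\sum_ra_r^2\langle y_r,b_r\rangle^2)^{1/2}\|_d\lesssim W(a)$.*

*Proof.* The rows of $Y$ are exchangeable and invariant under sign changes. Thus
$$\mathbb E\langle a,Yx\rangle^d=\sum_{\mathbf q}\binom d{\mathbf q}P_{\mathbf q}(a)\,\mu_{\mathbf q}(x),\qquad\mu_{\mathbf q}(x)=\mathbb E\prod_l\langle y_l,x\rangle^{q_l}. \tag{12}$$
Here $\mathbf q$ runs over the partitions of $d$ into at most $m$ even parts, and $P_{\mathbf q}$ is the monomial symmetric polynomial. There are at most $2^d$ terms, all non-negative.

(a) Take $a=Bg$ in (12) and average over a Gaussian $g$. This writes $\mathbb E_Y|B^TYx|^d$ as a sum of at most $2^d$ products of a non-negative function of $B$ and a non-negative function of $x$. Maximize each product over $x$ separately.

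(b) We may assume $m\ge2$. Let $R$ be a uniform set of $\lceil m/2\rceil$ rows, and let $a_R$ denote the restriction of $a$. Then
$$|Y^Ta|^2\le|D_Ya|^2+4\,\mathbb E_R|\langle Y^Ta_R,Y^Ta_{R^c}\rangle|.$$
Given $R$ and the entries outside $R$, the columns restricted to $R$ are independent partial columns. By Proposition 11, the inner product has conditional $d$-norm at most $48W(a)|Y^Ta_{R^c}|$. Hence $\|Y^Ta\|_d^2\le\|D_Ya\|_d^2+192W(a)\|Y^Ta\|_d$.

(c) Fix $\mathbf q$ and let $\xi=\sum_lg_l\sqrt{q_l/d}\,b_l$, with independent standard Gaussians $g_l$. Then $\mathbb E\log|\xi|\le0$. Given $Y$, the variable $\langle y_l,\xi\rangle$ is Gaussian with variance at least $(q_l/d)\langle y_l,b_l\rangle^2$. Jensen's inequality for the logarithm gives
$$\mathbb E_g\prod_l\langle y_l,\xi/|\xi|\rangle^{q_l}\ge c^d\prod_l(q_l/d)^{q_l/2}\langle y_l,b_l\rangle^{q_l}.$$
The same holds for any choice of distinct rows. Moreover,
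$$\binom{d/2}{\mathbf q/2}\prod_l(d/q_l)^{q_l/2}\le\prod_l(d/q_l)^{q_l}\le e^d\binom d{\mathbf q}.$$
Expanding the $d$-th power of the left side of (c) therefore bounds it by $C^d\sum_{\mathbf q}\binom d{\mathbf q}P_{\mathbf q}(a)\sup_x\mu_{\mathbf q}(x)$. By (12), this is at most $(2C)^dW(a)^d$. ∎

### B.3 The Lower Bound in Theorem 1

By Lemma 12 it suffices to bound $\mathcal R$, $\mathcal C$ and $\mathcal W$ by $O(\mathcal C_1+\|M\|_d)$.

Write $M=\sum_rM_r$ with $M_r=y_rz_r^T+z_ry_r^T$. The Clarkson–McCarthy inequality and (11) give $k\|M\|_d^d\ge\mathcal R^d$. We can also write $M=\sum_{i\ge2}(u_i\zeta_i^T+\zeta_iu_i^T)$ with $\zeta_i=Z^T\pi_i$. The same argument gives $k\|M\|_d^d\ge\mathcal C^d-\mathcal C_1^d$. Recall that $k^{1/d}\le e$.

The moment $\mathbb E\langle Yx,Zx'\rangle^d$ is the inner product of the tensors $\mathbb E(Yx)^{\otimes d}$ and $\mathbb E(Yx')^{\otimes d}$. Its maximum over unit vectors is therefore attained with $x=x'$, where $2\langle Yx,Zx\rangle=x^TMx$. Lemma 13(a,b), with the roles of $Y$ and $Z$ exchanged, now gives
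$$\|W(Yx)\|_d\le\|M\|_d,\qquad\|Z^TYx\|_d\lesssim\|D_ZYx\|_d+\|M\|_d.$$
Let $b_r$ be a unit vector parallel to $y_r$. Projecting $M_rx$ onto $b_r^\perp$ shows that
$$|z_r||\langle y_r,x\rangle|\le|M_rx|+|\langle y_r,x\rangle\langle z_r,b_r\rangle|.$$
Take the Euclidean norm over $r$ and then the $d$-norm. The first term contributes at most $\|Mx\|_d$, by symmetry. The second contributes $O(\|W(Yx)\|_d)$, by Lemma 13(c) applied conditionally on $Y$. Thus $\mathcal W\lesssim\|M\|_d$. ∎

### B.4 Independent Rows: Theorem 2

Apply Proposition 11 to $Y$ and then to $Z$. At the cost of a constant in $\|Y^TZ\|_d$, the rows become IID, with the law of each row unchanged. Lemma 9(a) applies to $X_r=y_rz_r^T$ with $\lambda=2\mathcal E+\mathcal R$. Lemma 12 then gives the upper bound. Decoupling $G$ itself, in place of $G'$, gives the version without $\mathcal C$.

Now let $s\ge d/2$, and return to the original $Y,Z$. Fix an even $q\le d$ and put $t=\lfloor d/q\rfloor\le s$. A column occupies $j\le s$ prescribed rows with probability $\binom sj/\binom mj\ge(p/e)^j$. In the expansion of $\mathbb E\prod_{r\le t}\langle y_r,b_r\rangle^q$, every surviving term is non-negative and involves at most $d/2$ entries. Hence, for any vectors $b_r$,
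$$\mathbb E\prod_{r\le t}\langle y_r,b_r\rangle^q\ge e^{-d/2}\prod_{r\le t}\mathbb E\langle y_r,b_r\rangle^q .$$
Averaging over independent Gaussian $b_r$ gives $\mathbb E\prod_{r\le t}|y_r|^q\ge e^{-d/2}\rho_q^{tq}$.

Let $x$ attain $\sigma_q$. Keeping the terms in which $t$ rows have equal exponents,
$$\mathcal W^{tq}\ge\mathbb E\langle Yx,Zx\rangle^{tq}\ge\binom mt(t/e)^{tq}e^{-d}\sigma_q^{2tq},$$
$$\mathcal W^{tq}\ge\mathbb E|D_ZYx|^{tq}\ge\binom mt(t/e)^{tq/2}e^{-d}(\sigma_q\rho_q)^{tq}.$$
Since $tq\ge d/2$ and $\binom mt\ge(m/d)^t$, we get $\mathcal E\lesssim\mathcal W$. Together with B.3, this completes Theorem 2. It also gives the upper bound of Theorem 1 for $s\ge d/2$. ∎

### B.5 Small Sparsity: The Upper Bound in Theorem 1

Put $\lambda=\mathcal W+\mathcal R+\mathcal C$. Lemma 12 gives $\Lambda\le2\mathcal C+4\|Y^TZ\|_d$. A net gives $\|Y^TZ\|_d\le2\cdot5^{k/d}\mathcal W$. This settles the case $k\le d$, and also $d<100$, where $k$ is bounded. We may therefore assume
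$$k>d\ge100,\qquad s<d/2,\qquad\log d\le p^{-1/5}.$$
We record three estimates:
$$psd\le\lambda^2,\qquad\|Z\|_d^2\le s+\Lambda,\qquad\|D_Z\|_d^2\le m^{1/d}\mathcal R\le2p^{-1/d}\lambda. \tag{13}$$
For the first, a unit $x\perp u_1$ has $\mathbb E|Z^TYx|^2=ps(k-\ell_1)$. The second follows from $Y^TY\preceq sI+G'$. The third bounds the maximum over rows by a sum.

**Removing a few columns.** We use a greedy selection in the spirit of the Kashin–Tzafriri theorem. For $J\subseteq\{2,\dots,n\}$ let $\phi(J)=\max_\pm|\sum_{i\in J}\pm u_i|^2$. This function is superadditive on disjoint sets. Let $\phi^*=\max_{\#J\le2d}\phi(J)$.

Prescribing the entries of one row on $J$ gives $\rho_d^d\ge(p/2)^{\#J}\phi(J)^{d/2}$. A set of size at most $2d$ splits into at most $400$ parts of size at most $d/100$. Consequently $\phi^*\lesssim p^{-1/50}\lambda$.

Repeatedly remove a set $J$ of at most $d$ remaining indices with $\phi(J)>\#J\cdot\phi^*/d$. Fewer than $d$ indices are removed in total. Otherwise, at the first time the total reached $d$, superadditivity would contradict the definition of $\phi^*$.

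For unit $x$ and $l\le d$, the $l$-th largest remaining value of $\langle u_i,x\rangle^2$ is now at most $\phi^*/(ld)$. The parameter $\kappa$ of the remaining vectors therefore satisfies
$$\kappa\le1,\qquad d\kappa\le\phi^*\log(ed)\lesssim p^{-0.22}\lambda. \tag{14}$$

**A bound for fixed $B$.** Let $B$ be a fixed matrix with $m$ rows. In $Y^TB=\sum_{i\ge2}u_i(B^T\pi_i)^T$, the removed indices contribute at most $10W(B)$ to the $d$-norm, by a net in the span of their $u_i$.

Apply Lemma 9(b) to the remaining indices. The first term there is at most $W(B)$. The second is $O(W(B)+\|D_YB\|_d)$, by Lemma 13(b). For the last, use $\mathbb E\langle\pi,a\rangle^4\le3p^2|a|^4+p\sum a_r^4$. We obtain
$$\|Y^TB\|_d\lesssim W(B)+\|D_YB\|_d+\Big(\sum_i\ell_i^{d/2}\Big)^{1/d}\|B^T\pi\|_d+\Xi(B), \tag{15}$$
where $\Xi(B)^2=d\kappa\big(p|B|^2+\sqrt p\,|B||D_B|\big)$.

**Applying it twice.** Take $B=Z$ and then $B=D_Z$ in (15), and integrate over $Z$ using Lemma 13(a). Note that $\|D_Za\|_d\le\|Z^Ta\|_d$ and $\Xi(D_Z)\le\Xi(Z)$. This gives
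$$\|Y^TZ\|_d\lesssim\lambda+\|D_YZ\|_d+\|\Xi(Z)\|_d,\qquad\|Y^TD_Z\|_d\lesssim\lambda+\|D_YD_Z\|_d+\|\Xi(Z)\|_d.$$
Since $\|D_YZ\|_d=\|Y^TD_Z\|_d$ and $\|D_YD_Z\|_d\le\mathcal R$, we have $\Lambda\lesssim\lambda+\|\Xi(Z)\|_d$.

Finally, (13), (14) and $\sqrt p\,s\le\sqrt{psd}\le\lambda$ give
$$\|\Xi(Z)\|_d^2\lesssim d\kappa p(s+\Lambda)+p^{1/4}\lambda^{3/2}\sqrt{s+\Lambda}\lesssim\lambda(\lambda+\Lambda).$$
Thus $\Lambda\lesssim\sqrt{\lambda(\lambda+\Lambda)}$, and so $\Lambda\lesssim\lambda$. ∎

### B.6 From Moments to Probabilities

The upper tail bound in Theorem 1 is Markov's inequality. For the lower one, let $d\ge\log(1/p)$. We first show that every sum $F=\sum L_i\pi_i$ in a normed space satisfies $\|F\|_{2d}\lesssim\|F\|_d$.

Normalize $\|F\|_d=1$ and reveal the non-zero entries one at a time. The partial sums form a martingale. By symmetry $p|L_ie_r|^d\le1$ for each coordinate vector $e_r$, so every jump has norm at most $e$. At any time the unrevealed part consists of independent partial columns. By Proposition 11, its conditional $d$-norm is at most $48$.

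Doob's inequality shows that the martingale moves a further distance $48e$ with conditional probability at most $e^{-d}$. Restarting gives $\mathbb P(|F|>97el)\le e^{-ld}$ for integers $l\ge1$, which proves the claim.

Apply this to each of the two arguments of the bilinear forms $M$ and $Z^T\pi$. Lemma 12 then gives $\|G\|_{2d}\lesssim\|G\|_d$. The Paley–Zygmund inequality for $|G|^d$ yields $\mathbb P(|G|\ge\Lambda/2)\ge e^{-Cd}$. With B.3, this completes Theorem 1. ∎

### B.7 The Entropy Condition: Corollary 3

Include the coordinate $i=1$ in $y_1$. Put $\lambda=s\epsilon$ and $\beta=\log(m\epsilon/d)$. It suffices to prove $\mathcal E+\mathcal R\lesssim\lambda$ when $c=1$, $m\ge(k+d)\epsilon^{-2}$ and $\beta\ge1$. Indeed, we can then apply Theorem 2 and Markov's inequality with a small constant multiple of $\epsilon$. For large $C$, this changes $\beta$ by a factor of at most two.

Put $T=\max(1,d/\beta^2)$. Then $\lambda=d\bar v^2=dTv^2$ and $p=\bar v^2e^{-\beta}$. For $2\le a\le d$,
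$$\sum_i\ell_i^{a/2}\le k\bar v^{a-2},\qquad\sum_i|x_i''|^a\le(ev)^{a-2}+kv^{d-2}(ev)^{a-d}\le2e^av^{a-2}.$$
The first bound is the power mean inequality. The second splits the coordinates at $ev$ and uses $k\le e^d$.

**Bounding $\sigma_q$.** By Khintchine's inequality, $x'$ contributes $O(\sqrt q\,p^{1/q}\min(1,\bar v))$ to $\sigma_q$. Apply Proposition 10(a) to $x''$. Together these give
$$\frac{e^{\beta/q}\sqrt{d/q}\,\sigma_q}{\sqrt\lambda}\lesssim\bar v^{2/q-1}\min(1,\bar v)+\max_{2\le a\le q}\frac1a\Big(\frac qT\Big)^{1/2-1/a}e^{-\beta(1/a-1/q)}\lesssim1. \tag{16}$$
For the last step, a term with $a\ge q/2$ is at most $\sqrt q/a\le2$. A term with $a<q/2$ is at most $(\beta/a)e^{-\beta/(2a)}\le1$, because $q/T\le\beta^2$.

**Bounding $\rho_q$.** Let $\tilde\rho_q^2=\|\sum_i\eta_i\ell_i\|_{q/2}$, with independent Bernoulli$(p)$ variables $\eta_i$. Decoupling the off-diagonal part of $|y_1|^2$ gives $\rho_q^2\le\tilde\rho_q^2+4\sigma_q\rho_q$, so $\rho_q\lesssim\tilde\rho_q+\sigma_q$. Since $pk/\lambda=k/(m\epsilon)\le\epsilon$, Proposition 10(a) gives
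$$\tilde\rho_q^2\lesssim\max_{2\le a\le q}(q\bar v^2)^{1-2/a}(pk)^{2/a}\le\lambda\Big(\frac k{m\epsilon}\Big)^{2/q}\le\lambda\epsilon^{2/q}. \tag{17}$$

**Merging the bounds.** We have $m/d=e^\beta/\epsilon\le e^{2\beta}$. So (16) and (17) give $\mathcal E\lesssim\lambda$. They also give
$$\mathcal R\lesssim e^{2\beta/d}\sigma_d^2+\lambda\Big(\frac{k^2}{m\epsilon^2}\Big)^{1/d}\lesssim\lambda .$$
The last sentence of the corollary follows by taking $x'=0$, because $v\le\bar v$ and $x_i^2\le\ell_i$ for every unit $x\in V$. ∎
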